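\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{One Multiplier Accelerates the Kaczmarz Method\\ for Linear Systems of Bounded Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The penalty Kaczmarz method stores only its iterate. The augmented Kaczmarz method also stores one scalar multiplier, shared by all equations. We show that this scalar suffices for nearly optimal acceleration. Consider consistent systems with $m$ unit rows, spectral norm bounded by a constant, and smallest nonzero singular value at least $1/L$, where $m$ is sufficiently large. For each $\varepsilon>0$ we construct a random, data-independent schedule of over-relaxed augmented steps and multiplier resets that halves the mean squared error in $O((mL)^{1+\varepsilon})$ steps. The usual Lyapunov function never increases. Among data-independent linear row-action methods with this monotonicity, and for $m\ge L^2$, those without a multiplier need $\Omega(mL^2)$ steps, and those with any number of multipliers need $\Omega(mL)$. The upper bound is asymptotic and its constant is very large.
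\end{abstract}

\begin{keyword}
Kaczmarz Method \sep Linear System \sep Augmented Lagrangian \sep Penalty Method \sep Acceleration \sep Lower Bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}

We consider the consistent linear system
\begin{align}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m, \label{ls}
\end{align}
whose rows $a_i^T$ have unit length. Let $\mathcal S(m,L,\Lambda)$ be the class of such systems with $\|A\|^2\le\Lambda$ and with all nonzero singular values at least $1/L$. We treat $\Lambda$ as a constant. For example, $\|A\|^2\le\Lambda$ whenever each column has at most $\Lambda$ nonzero entries, or the rows form at most $\Lambda$ orthonormal blocks. We write $x^*$ for the solution nearest to the initial point $x_0$.

\paragraph{Kaczmarz Method and Its Acceleration} A Kaczmarz step \cite{kaczmarz} replaces $x$ by $x-(a_i^Tx-b_i)a_i$. With uniformly random rows, $O(mL^2)$ steps halve the mean squared error \cite{sv}. Accelerated versions need only $O(mL)$ steps \cite{leesidford,liuwright}; see \cite{dnry} for recent block versions. All of them store additional vectors. Acceleration without additional storage is classical under a two-block structure. This is the setting of Young's theory of successive over-relaxation \cite{young}, and of relaxed projections onto two subspaces \cite{falt,pengyin}.

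\paragraph{Penalty and Augmented Kaczmarz Methods} Morshed \cite{morshed} derived a Randomized Penalty Kaczmarz (RPK) method and a Randomized Augmented Kaczmarz (RAK) method. A classical method of multipliers would store one multiplier per equation. RAK stores a single scalar and passes it from row to row. The rates proved in \cite{morshed} are no better than that of plain projections. This leaves the question of whether one shared scalar can give any real advantage.

We show that it gives almost the whole benefit of acceleration, provided the augmented step is over-relaxed and the rows and penalties are suitably scheduled. Section~\ref{sec:methods} defines \emph{monotone schedules}, a class of data-independent linear methods that contains RPK and RAK. Fix $\Lambda\ge3$, and let $m\ge L^2$ be large. The optimal worst-case number of steps needed to reduce the mean squared error on $\mathcal S(m,L,\Lambda)$ by a fixed large factor is as follows.
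\begin{center}
\begin{tabular}{lll}
\hline
Scalar multipliers & Lower bound & Upper bound\\
\hline
none (penalty) & $\Omega(mL^2)$, Theorem~\ref{th:lower} & $O(mL^2)$, \cite{sv}\\
one (augmented) & $\Omega(mL)$, Theorem~\ref{th:lower} & $O((mL)^{1+\varepsilon})$, Theorem~\ref{th:main}\\
any number & $\Omega(mL)$, Theorem~\ref{th:lower} & $O((mL)^{1+\varepsilon})$, Theorem~\ref{th:main}\\
\hline
\end{tabular}
\end{center}
The main result is Theorem~\ref{th:main}. It needs no block structure, sparsity or special ordering of the equations. It improves on $mL^2$ whenever $L$ is at least a fixed positive power of $m$. We know of no earlier data-independent method that does so on this class with only a bounded number of auxiliary scalars.

Several ingredients come from other fields. Obtaining a square root through rotations into auxiliary coordinates is the spectral gap amplification of Somma and Boixo \cite{somma}, which uses auxiliary coordinates for every constraint. Filtering by averages of conjugates comes from dynamical decoupling \cite{viola}, and borrowing memory that is already in use comes from catalytic computation \cite{catalytic}. We also use Suzuki's product formulas \cite{suzuki} and, for one lower bound, the hybrid argument of \cite{bbbv}. The new step is to borrow the missing multipliers from the iterate itself, and to use them to treat the singular values in a bounded number of batches.

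\section{Penalty and Multiplier Schedules}\label{sec:methods}

A \emph{schedule with $s$ multipliers} is a sequence of indices $i_k$ and matrices $M_k\in\R^{(1+s)\times(1+s)}$. It may be random and may depend on $m,L,\Lambda$, but not on $A,b,x_0$. Starting from $z_0=0\in\R^s$, it performs
\begin{align}
r_k=a_{i_k}^Tx_k-b_{i_k},\qquad
\begin{pmatrix}r_k'\\ z_{k+1}\end{pmatrix}=M_k\begin{pmatrix}r_k\\ z_k\end{pmatrix},\qquad
x_{k+1}=x_k+(r_k'-r_k)a_{i_k}. \label{step}
\end{align}
The schedule is \emph{monotone} if $\|M_k\|\le1$ for all $k$. Each step is then a linear contraction of the state $(x_k-x^*,z_k)$, so
\[
\mathcal V_k=\|x_k-x^*\|^2+\|z_k\|^2
\]
never increases. Up to scaling of the multiplier, this is the Lyapunov function of \cite{morshed}.

\paragraph{Penalty Kaczmarz Method} For $s=0$, monotone schedules are exactly the Kaczmarz methods with a data-independent row order and data-independent relaxation parameters in $[0,2]$. The RPK step with penalty $\rho$ has $M=1/(1+\rho)$.

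\subsection{Scheduled Augmented Kaczmarz (SAK)}

The RAK step with penalty $\rho$ and multiplier $\lambda$ is $\lambda^+=(\rho r+\lambda)/(1+\rho)$, $x^+=x-\lambda^+a_i$. In the variable $z=\lambda/\sqrt\rho$ it has the form \eqref{step}, with
\[
M=\frac1{1+\rho}\begin{pmatrix}1&-\sqrt\rho\\ \sqrt\rho&1\end{pmatrix},
\qquad
2M-I=\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix},
\qquad \varphi=2\arctan\sqrt\rho .
\]
Thus the RAK step, over-relaxed by the factor two, is a rotation. A negative angle corresponds to reversing the sign of the equation. Algorithm~\ref{alg} uses these rotations and may also discard the multiplier.

\begin{algorithm}
\caption{SAK with schedule $(i_k,\varphi_k,\beta_k)$, where $\beta_k\in\{0,1\}$}
\label{alg}
\begin{algorithmic}
\STATE Choose $x_0\in\R^n$ and set $z_0=0\in\R$.
\FOR{$k=0,1,2,\dots$}
\STATE $r_k=a_{i_k}^Tx_k-b_{i_k}$
\STATE $x_{k+1}=x_k-\big[(1-\cos\varphi_k)\,r_k+z_k\sin\varphi_k\big]a_{i_k}$
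\STATE $z_{k+1}=\beta_k\,(r_k\sin\varphi_k+z_k\cos\varphi_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Every SAK schedule is monotone. The choice $\varphi_k=\beta_k=0$ resets the multiplier. If $z_k=0$, the choice $\varphi_k=\pi/2$, $\beta_k=0$ is an ordinary Kaczmarz projection.
\end{remark}

\section{Convergence Theory}

We first prove the lower bounds, which settle the penalty case. We then construct the accelerated schedule.

\subsection{Lower Bounds}

\begin{theorem}\label{th:lower}
Let $L\ge2$ and $m\ge L^2$. For every monotone schedule with $s$ multipliers there are a system in $\mathcal S(m,L,3)$ and a point $x_0\ne x^*$ such that $\E\|x_k-x^*\|^2\ge\frac14\|x_0-x^*\|^2$ for all $k\le T$, where
\[
T=\frac{mL^2}{48}\quad\text{if } s=0,\qquad\qquad T=\frac{mL}{14}\quad\text{if } s\ge1 .
\]
\end{theorem}

\begin{proof}
Take a complete binary tree with $\nu$ vertices, $L^2/12\le\nu\le L^2/4$, and one variable per vertex. Impose $(x_u-x_v)/\sqrt2=0$ on every edge and $x_{\rm root}=0$. Add $m-\nu$ new variables, each with the equation $x_j=0$. Then $x^*=0$. Every variable occurs in at most three rows, so $\|A\|^2\le3$.

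Put $g_{\rm root}=x_{\rm root}$ and $g_u=x_u-x_{{\rm parent}(u)}$ otherwise. By Cauchy--Schwarz, $x_v^2\le2\sum_u2^{{\rm depth}(u)}g_u^2$, where $u$ runs over the path from the root to $v$. The subtree at $u$ has at most $\nu2^{-{\rm depth}(u)}$ vertices. Hence $\sum_vx_v^2\le2\nu\sum_ug_u^2$. It follows that $\|x\|^2\le4\nu\|Ax\|^2\le L^2\|Ax\|^2$.

Give the root equation an index that the schedule uses at most $T/m$ times in expectation during its first $T$ steps. Let $x_0$ be $1$ on the tree and $0$ elsewhere, so $\|x_0\|^2=\nu$.

Suppose $s=0$. An edge step replaces two entries by convex combinations of them and preserves their sum. A root step multiplies one entry by a number in $[-1,1]$. So all entries stay in $[-1,1]$, and only root steps change $\sum_vx_v$, each by at most $2$. For $k\le T$ the expected sum is at least $\nu-2T/m\ge\nu/2$. This gives $\E\|x_k\|^2\ge\nu/4$.

For general $s$, every step other than a root step fixes the state $(x_0,0)$, and a root step moves it by at most $2$. All steps are contractions. Hence $\E\|x_k-x_0\|\le2T/m\le\sqrt\nu/2$, which again gives $\E\|x_k\|^2\ge\nu/4$.
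\end{proof}

\subsection{Acceleration with One Multiplier}

\begin{theorem}\label{th:main}
Fix $\Lambda\ge1$ and $\varepsilon\in(0,1]$. There are constants $m_0(\Lambda)$ and $C(\Lambda,\varepsilon)$ with the following property. For all $m\ge m_0$ and $L\ge1$ there is a random SAK schedule such that, for every system in $\mathcal S(m,L,\Lambda)$ and every $x_0$,
\[
\E[\mathcal V_k]\le2^{-\lfloor k/T\rfloor}\,\|x_0-x^*\|^2\quad\text{for all }k,\qquad T=C\,(mL)^{1+\varepsilon}.
\]
\end{theorem}

Here is the idea. With $m$ multipliers, a rotation generated by $A$ would move a slowly converging error into the multipliers in time $L$, and it could then be discarded. We use in their place two subspaces of $\R^n$ on which $A$ is well conditioned. These subspaces have room for only a fixed fraction of the singular directions. We therefore treat the largest singular values first, filter them out of the coupling, and repeat a bounded number of times.

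\paragraph{Conventions} The error stays in the row space of $A$. We restrict to that space, so $n\le m$ and $\|Av\|\ge\|v\|/L$ for all $v$. The state lies in $\R^n\oplus\R\zeta$, where $\zeta$ is the unit vector of the multiplier.

Let $\eta$ and then $c_0$ be sufficiently small absolute constants. Put
\[
N=mL,\qquad p=\lfloor c_0m/\Lambda\rfloor,\qquad h=\lfloor p/4\rfloor,\qquad q=\lfloor m/h\rfloor+1 .
\]
For $m\ge m_0$ we have $q\le\bar q$, where $\bar q$ depends only on $\Lambda$.Set $K=N^{\gamma}$ with $\gamma=\varepsilon/(10\bar q+6)$, and set $\delta=N^{-10}$.

The notation $\Ot(\cdot)$ hides constants and powers of $\log N$ that depend only on $\Lambda$ and $\varepsilon$. A quantity is \emph{negligible} if it is eventually smaller than every fixed power of $1/N$. We may assume that $N$ is large in terms of $\Lambda$ and $\varepsilon$, since otherwise randomized projections suffice. Finally, write $\J(X)=X-X^T$.

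\subsubsection{Sparse Sketches}

Let $g=\lceil\log^5m\rceil$. A \emph{sketch} is a random $p\times m$ matrix whose independent entries equal $\pm g^{-1/2}$ with probability $g/(2m)$ each, and $0$ otherwise. Call a $p\times m$ matrix with such entries \emph{sparse} if it has at most $2g$ nonzeros in each row and column. A sparse matrix has norm at most $2\sqrt g$.

We use the following result of Brailovskaya and van Handel \cite[Theorem 2.6]{bvh}, which was applied to sparse embeddings in \cite{cddr}. Let $X=Z_0+\sum_iZ_i$ be a self-adjoint $D\times D$ matrix, where $Z_0$ is deterministic and the $Z_i$ are independent, self-adjoint and centered, with $\|Z_i\|\le R$. Let $X_G$ be Gaussian with the same mean and covariance. Put $\sigma^2=\|\E(X-Z_0)^2\|$ and $\sigma_*^2=\sup_{\|u\|=\|v\|=1}\E|\langle u,(X-Z_0)v\rangle|^2$. Then, with probability at least $1-De^{-t}$, the spectra of $X$ and $X_G$ are within Hausdorff distance
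\begin{align}
O\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big). \label{bvh}
\end{align}

\begin{lemma}\label{lem:sketch}
For $m\ge m_0(\Lambda)$, each of the following events has probability at least $0.9$.
\begin{enumerate}
\item[(a)] Four independent sketches $S_1,\dots,S_4$ are sparse, and the matrices $U_a=A^TS_a^T$ form a matrix $U=[U_1\ U_2\ U_3\ U_4]$ whose $4p$ singular values lie in $[1-\eta,1+\eta]$.
\item[(b)] A sketch $S$ is sparse, and $\|Su\|\ge\mu\|u\|$ on a given $h$-dimensional subspace of $\R^m$, where $\mu=\frac14\sqrt{p/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sparsity holds with probability $1-o(1)$ by the Chernoff bound.

Replace the entries by Gaussians of variance $1/m$, and apply the standard Gaussian singular value bounds \cite{vershynin}. In (a), since $\|A\|_F^2=m$, the singular values are $1+O(\sqrt{p\Lambda/m})$ with probability $1-o(1)$. They lie within $\eta/2$ of $1$ when $c_0$ is small. In (b), the smallest singular value is at least $(\sqrt p-\sqrt h-o(\sqrt p))/\sqrt m\ge1.5\mu$ with probability $1-o(1)$.

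To return to sparse entries, take $Y=U^T$ in (a). In (b), take $Y=(SB)^T$, where the columns of $B$ are an orthonormal basis of the subspace. Apply \eqref{bvh} to $X=\left(\begin{smallmatrix}I&Y\\Y^T&0\end{smallmatrix}\right)$. Here $R\le g^{-1/2}$, $\sigma\le1$, $\sigma_*^2=O(\Lambda/m)$ and $D\le2m$. With $t=3\log m$, the bound is $o(1)$.

The positive eigenvalues of $X$ are the numbers $(1+\sqrt{1+4\lambda})/2\ge1$, where $\lambda$ runs over all eigenvalues of $YY^T$. So every singular value of $Y$ is within $o(1)$ of a singular value in the Gaussian model.
\end{proof}

\subsubsection{Products of Rotations}

A SAK step with $\beta=1$ acts on the state as $\exp(\varphi\J(\zeta a_i^T))$. We call a finite sequence of such steps a \emph{word}. Every word acts orthogonally.

Let $H$ be a skew-symmetric matrix given by a formula in $A$. We say that $H$ \emph{has cost} $c\ge1$ if, for each $t\in[-1,1]$, we have specified a word of length at most $c$, not depending on $A$, whose action is within $c\delta$ of $e^{tH}$. The following rules are immediate.
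\begin{itemize}
\item[(R1)] If $H$ has cost $c$, then $\alpha H$ has cost $\max(1,\lceil|\alpha|\rceil)\,c$.
\item[(R2)] If $H$ and $G$ have costs $c$ and $c'$, then $e^GHe^{-G}$ has cost $c+2c'$.
\item[(R3)] If $H$ has cost $c$ and $H'$ is skew-symmetric with $\|H'-H\|\le\delta$, then $H'$ has cost $c+1$.
\end{itemize}

We also use a standard bound on triangular truncation, known in the Kaczmarz literature from \cite{oswald}. If $G$ has $J$ block rows and columns, its strictly block lower triangular part $G_<$ satisfies
\begin{align}
\|G_<\|\le\lceil\log_2J\rceil\,\|G\|. \label{tri}
\end{align}
Indeed, repeated halving writes $G_<$ as a sum of $\lceil\log_2J\rceil$ matrices, each a direct sum of submatrices of $G$.

\begin{lemma}\label{lem:sum}
\begin{enumerate}
\item[(a)] If the matrices $H_j$ have costs $c_j$ and $\sum_j\|H_j\|\le K^{-1/2}$, then $\sum_jH_j$ has cost $O(\sum_jc_j)$.
\item[(b)] If $S$ and $S'$ are sparse, then $K^{-2}\J(A^TS^TS'A)$ has cost $\Ot(m)$.
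\end{enumerate}
\end{lemma}

\begin{proof}
Fix an even integer $d$ with $\gamma d\ge22$. Suzuki's formula \cite{suzuki} is a product $\Phi(t)$ of factors $e^{\alpha tH_j}$ that agrees with $e^{t\sum H_j}$ through order $t^d$. Its coefficients $\alpha\in[-1,1]$ do not depend on the matrices. Each index $j$ occurs at most $n_d$ times, where $n_d$ depends only on $d$.

(a) On the complex disc $|t|\le K^{1/2}$, both functions have norm at most $e^{n_d}$. By the Schwarz lemma, their difference for $|t|\le1$ is at most $2e^{n_d}K^{-d/2}\le\delta$. Replace each factor by its word.

(b) Let $G=\frac\pi2\J(\zeta a_i^T)$ and $\theta=a_i^Ta_j$. Then $e^{\pm G}\zeta=\mp a_i$ and $e^{\pm G}a_j=a_j-\theta a_i\pm\theta\zeta$. Hence
\[
\J(a_ia_j^T)=\tfrac12\left(e^{-G}\J(\zeta a_j^T)e^{G}-e^{G}\J(\zeta a_j^T)e^{-G}\right).
\]
By (R2) and part (a), $K^{-1}\J(a_ia_j^T)$ has cost $O(1)$.

The matrix in the statement is $H=K^{-2}\sum_{i<j}\Omega_{ij}\J(a_ia_j^T)$, where $\Omega=\J(S^TS')$. Each row of $\Omega$ has at most $8g^2$ nonzeros, all of absolute value at most $4$. Form Suzuki's product $\Phi(t)$ for this sum. It has $\Ot(m)$ factors.

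For complex $|t|\le K$, each factor has the form $I+B_l^TD_lB_l$, where $B_l$ consists of two rows of $A$ and $\|D_l\|=O(1/K)$. Stack the $B_l$ into $B$ in the order in which the factors act, and put $D=\operatorname{diag}(D_l)$. Expanding the product gives
\[
\Phi(t)=I+B^TD\big(I-(BB^T)_<D\big)^{-1}B .
\]
Each row of $A$ occurs $\Ot(1)$ times in $B$, so $\|B\|^2=\Ot(1)$. By \eqref{tri}, $\|\Phi(t)\|\le2$ on this disc, and also $\|e^{tH}\|\le2$. The Schwarz lemma gives $\|\Phi(t)-e^{tH}\|\le4K^{-d}\le\delta$ for $|t|\le1$. Again replace each factor by its word.
\end{proof}

\subsubsection{Two Registers Inside the Iterate}

Assume the event of Lemma~\ref{lem:sketch}(a). Let $P$ be the orthogonal projector onto the range of $U$, let $W$ be the orthogonal complement of that range in $\R^n$, and let $Q$ project onto $W$. Define
\[
H_0=\J(U_1U_2^T)+5\J(U_3U_4^T),\qquad G_0=\tfrac\pi2\J(U_3U_1^T).
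\]
Both vanish on $W$ and on $\zeta$. By Lemma~\ref{lem:sum} and (R1), both have cost $\Ot(K^2m)$.

There is a matrix $\bar U=[\bar U_1\ \bar U_2\ \bar U_3\ \bar U_4]$ with orthonormal columns and the same range as $U$, such that $\|U-\bar U\|\le\eta$. On this range the eigenvalues of $\mathrm iH_0$ are therefore within $O(\eta)$ of $\pm1$ or $\pm5$. Let $E_1$ and $E_2$ be the corresponding real invariant subspaces, with projectors $P_1$ and $P_2$. We call them \emph{registers}. The spaces $E_1,E_2,W$ are exactly orthogonal. The matrices
\[
R_1=P_1U_1,\qquad R_2=P_2e^{G_0}R_1
\]
are within $O(\eta)$ of $\bar U_1$ and $\bar U_3$. Their singular values thus lie in $[1/2,2]$.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(a)] For every sparse $S$, the matrix $K^{-2}\J(R_1SAQ)$ has cost $\Ot(K^2m)$.
\item[(b)] Let $X:W\to\R^p$ satisfy $\|X\|=\Ot(K^{-2})$. If $\J(R_1X)$ has cost $c$, then $\J(R_2X)$ has cost $\Ot(c+K^2m)$.
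\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ have cost $c$, with $H\zeta=0$ and $\|H\|=\Ot(K^{-2})$. We claim that $\J(P_1HQ)$ and $\J(P_2HQ)$ have cost $\Ot(c+K^2m)$.

Differences of eigenvalues of $\mathrm iH_0$ lie within $1/4$ of $0,\pm1,\pm2,\pm4,\pm5,\pm6$ or $\pm10$. Those near $\pm1$ occur exactly between $E_1$ and $\ker H_0$. Those near $\pm5$ occur exactly between $E_2$ and $\ker H_0$.

Take the $30$-periodic indicator of $\{x:||x|-1|\le1/2\}$, convolve it with a Gaussian of standard deviation $1/\log N$, and retain the Fourier terms of index at most $\log^3N$ in absolute value. This gives $\sum_a\alpha_ae^{\mathrm it_ax}$ with $\Ot(1)$ terms, real coefficients $|\alpha_a|\le1$, and $|t_a|=\Ot(1)$. It differs negligibly from the indicator at every eigenvalue difference.

Comparing entries in an eigenbasis of $H_0$, whose size is at most $N+1$, shows that
\[
\sum_a\alpha_ae^{t_aH_0}He^{-t_aH_0}-\J(P_1HQ)
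\]
is negligible. Rules (R1)--(R3) and Lemma~\ref{lem:sum}(a) prove the claim for $P_1$. For $P_2$, center the indicator at $\pm5$.

For (a), apply the claim for $P_1$ to $H=K^{-2}\J(U_1SA)$, using Lemma~\ref{lem:sum}(b) and $U_1^TQ=0$. For (b), apply the claim for $P_2$ to $H=e^{G_0}\J(R_1X)e^{-G_0}=\J(e^{G_0}R_1X)$.
\end{proof}

The second register lets us filter a coupling to the first. Let $X:W\to E_1$ and $C:W\to E_2$, and write $|C|=(C^TC)^{1/2}$. The rotation $e^{t\J(C)}$ fixes $E_1$, and $-\J(C)^2=C^TC+CC^T$. Therefore
\begin{align}
\frac12\sum_{\pm}e^{\pm t\J(C)}\,\J(X)\,e^{\mp t\J(C)}=\J\big(X\cos(t|C|)\big). \label{cos}
\end{align}
This is an identity on the whole state space, so neither register has to be empty.

\subsubsection{Removing the Singular Values in Batches}

Let $\tau_*$ be the largest integer power of $K$ not exceeding $1/(KL)$. The grid $\mathcal G=\{1,K^{-1},\dots,\tau_*\}$ has $O(1/\gamma)$ elements. Put $f(x)=e^{-x^2}$ for $|x|\le\log N$ and $f(x)=0$ otherwise.

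Take independent sketches $S^{(0)},\dots,S^{(q-1)}$ and grid values $1=\tau_0\ge\tau_1\ge\dots\ge\tau_q$. Starting from the restriction $Y_0$ of $A$ to $W$, define
\begin{align}
C_j=R_2S^{(j)}Y_j,\qquad
F_j=\prod_{l=1}^{\ell_j+2}f\big(K^l|C_j|/\tau_j\big),\qquad
Y_{j+1}=Y_jF_j, \label{batch}
\end{align}
where $K^{\ell_j}=\tau_j/\tau_{j+1}$. Each $F_j$ acts on $W$ and satisfies $0\preceq F_j\preceq I$.

Let $\sigma_h(Y)$ denote the $h$th largest singular value of $Y$, or zero if the rank is less than $h$. Call the sketches and grid values \emph{good} if the event of Lemma~\ref{lem:sketch}(a) holds and, for every $j<q$:
\begin{enumerate}
\item[(G1)] $S^{(j)}$ satisfies Lemma~\ref{lem:sketch}(b) on the span of $h$ leading left singular vectors of $Y_j$;
\item[(G2)] $\tau_{j+1}$ is the smallest element of $\mathcal G$ that is at least $\min\{\tau_j,\sigma_h(Y_j)\}$.
\end{enumerate}

\begin{lemma}\label{lem:batch}
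Suppose that the sketches and grid values are good.
\begin{enumerate}
\item[(a)] $\|F_0F_1\cdots F_{q-1}\|\le1/2$.
\item[(b)] For every $j<q$, the matrix $(K^2/\tau_{j+1})\J(C_j)$ has cost $\Ot(K^{5q+3}N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Norms.} We show by induction that $\|Y_j\|=\Ot(\tau_j)$. This holds for $j=0$. Given it for $j$, condition (G2) implies $\sigma_h(Y_j)=\Ot(\tau_{j+1})$. Split $Y_jv$ into its component in the subspace of (G1) and a remainder of norm at most $\sigma_h(Y_j)\|v\|$. This gives
\[
\|Y_jv\|\le\mu^{-1}\|S^{(j)}Y_jv\|+\big(1+\mu^{-1}\|S^{(j)}\|\big)\sigma_h(Y_j)\|v\|
=\Ot\big(\|C_jv\|+\tau_{j+1}\|v\|\big).
\]
For $0\le l\le\ell_j+2$, put $u_l=\tau_jK^{-l}$ and $w_l=\max\{u_l,\tau_{j+1}\}$. Let $Z_l$ be $Y_j$ times the first $l$ factors of $F_j$. Since $xf(x/u_l)\le u_l$ for $x\ge0$, we obtain
\begin{align}
\|Z_l\|=\Ot(w_l). \label{Z}
\end{align}
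The case $l=\ell_j+2$ completes the induction.

\emph{Ranks.} Suppose $\tau_{j+1}>\tau_*$. Then (G2) gives $\sigma_h(Y_j)>\tau_{j+1}/K$. By (G1),
\[
\sigma_h(C_j)\ge\frac{\mu\tau_{j+1}}{2K}>\frac{\tau_{j+1}\log N}{K^2}.
\]
So the last factor of $F_j$ annihilates $h$ orthogonal eigenvectors of $|C_j|$ with nonzero eigenvalues. They are orthogonal to $\ker Y_j\subseteq\ker C_j$, which $F_j$ fixes pointwise. Hence $\operatorname{rank}Y_{j+1}\le\operatorname{rank}Y_j-h$.

Because $qh>m$, this cannot happen for every $j$. Thus $\tau_q=\tau_*$ and $\|Y_q\|=\Ot(\tau_*)\le1/(2L)$. Since $Y_q=AF_0\cdots F_{q-1}$ and $\|Av\|\ge\|v\|/L$, part (a) follows.

\emph{Costs.} We show by induction that, for every sparse $S$,
\begin{align}
\frac{1}{K^2\tau_j}\J(R_1SY_j)\quad\text{has cost}\quad c_j=\Ot\big(K^{5j+2}m/\tau_j\big), \label{cost}
\end{align}
where we take $c_j\ge K^2m$. Lemma~\ref{lem:reg}(a) is the case $j=0$. Assume \eqref{cost} for $j$. Applying Lemma~\ref{lem:reg}(b) with $S=S^{(j)}$, and then (R1), shows that
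\begin{align}
t\J(C_j)\quad\text{has cost}\quad\Ot\big((1+K^2\tau_j|t|)\,c_j\big). \label{conj}
\end{align}

Let $\Gamma_l=K^{-2}w_l^{-1}\J(R_1SZ_l)$. By \eqref{Z}, $\|\Gamma_l\|=\Ot(K^{-2})$. We bound its cost $d_l$, starting from $d_0=c_j$.

There is a number $\Theta=\Ot(K)$, with $\Theta\ge K\log N$ and independent of $A$, such that $Z_{l-1}$ vanishes on all eigenvectors of $|C_j|/u_l$ with eigenvalue above $\Theta$. For $l=1$ this follows from $\|C_j\|=\Ot(\tau_j)$. For $l>1$ it follows from the support of the preceding factor. Poisson summation gives
\[
\sum_{a\in\mathbb Z}e^{-(x-2a\Theta)^2}=\sum_{a\in\mathbb Z}\alpha_a\cos\frac{\pi ax}{\Theta},
\qquad
\alpha_a=\frac{\sqrt\pi}{2\Theta}\,e^{-(\pi a/2\Theta)^2}\le\frac1K .
\]
Truncate the right side at $|a|\le\Theta\log N$. On $|x|\le\Theta$ the result differs negligibly from $f(x)$. By \eqref{cos}, $\Gamma_l$ therefore differs negligibly from
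\[
\sum_{|a|\le\Theta\log N}\frac{w_{l-1}}{w_l}\,\alpha_a\,e^{t_a\J(C_j)}\,\Gamma_{l-1}\,e^{-t_a\J(C_j)},
\qquad t_a=\frac{\pi a}{\Theta u_l}.
\]
This sum has $\Ot(K)$ terms. Each scalar coefficient is at most one, because $w_{l-1}/w_l\le K$. The norms of the terms thus add up to $\Ot(1/K)\le K^{-1/2}$. Moreover, $|t_a|=\Ot(K^l/\tau_j)$. Lemma~\ref{lem:sum}(a), rules (R1)--(R3) and \eqref{conj} give
\[
d_l\le\Ot(K)\,\big(d_{l-1}+K^{l+2}c_j\big).
\]

The numbers of levels $l$ and batches $j$ are bounded in terms of $\Lambda$ and $\varepsilon$. Hence $d_l=\Ot(K^{l+3}c_j)$. Taking $l=\ell_j+2$ gives $c_{j+1}=\Ot(K^5c_j\tau_j/\tau_{j+1})$, which proves \eqref{cost}. Part (b) follows from \eqref{conj} with $t=K^2/\tau_{j+1}$, since $j\le q-1$ and $1/\tau_{j+1}\le K^2L$.
\end{proof}

The recipes in this proof use only $m,L,\Lambda,\varepsilon$, the sketches and the grid values. Whenever the sketches are sparse, they define words of the stated lengths, even if the choices are not good. Only the accuracy of the words depends on goodness. In particular, the matrices $Y_j,C_j,F_j$ are never computed.

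\begin{proof}[Proof of Theorem~\ref{th:main}]
The schedule consists of independent rounds. Each round begins with $z=0$ and proceeds as follows.
\begin{enumerate}
\item Draw the sketches $S_1,\dots,S_4,S^{(0)},\dots,S^{(q-1)}$. Independently, draw a uniformly random nonincreasing sequence $\tau_1,\dots,\tau_q$ in $\mathcal G$.
\item Draw $j$ uniformly from $\{0,\dots,q-1\}$ and $t$ uniformly from $[0,K^2/\tau_{j+1}]$. Toss a fair coin. If it shows heads and all sketches are sparse, apply the word for $e^{t\J(C_j)}$ from Lemma~\ref{lem:batch}(b).
\item Reset $z$, and project once onto each equation in cyclic order.
\end{enumerate}
A round has length $\Ot(K^{5q+3}N)=\Ot(N^{1+\varepsilon/2})$. It never increases $\mathcal V$, whatever is drawn.

Condition (G2) recursively determines one correct sequence of grid values from the sketches. Along this sequence, $Y_j$ is independent of $S^{(j)}$. By Lemma~\ref{lem:sketch}, the choices in step 1 are therefore good with probability at least $0.9^{q+1}|\mathcal G|^{-q}$. This is bounded below by a positive constant. Condition on good choices, and let $c$ denote positive constants depending only on $\Lambda$ and $\varepsilon$.

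Let $e$ be the error at the start of the round, and put $v=Qe$. Telescoping and Lemma~\ref{lem:batch}(a) give
\[
\sum_{j<q}\|(I-F_j)v\|\ge\|v-F_0\cdots F_{q-1}v\|\ge\|v\|/2 .
\]
Fix $j$ and put $u=\tau_{j+1}/K^2$. On an eigenvector of $|C_j|$ with eigenvalue $x$, the eigenvalue of $I-F_j$ is at most $\min\{1,2x^2/u^2\}$. For $t$ uniform on $[0,1/u]$, we have $\E\sin^2(tx)\ge c\min\{1,x^2/u^2\}$. Averaging over $t$ and $j$ yields
\begin{align}
\E\|Pe^{t\J(C_j)}v\|^2=\E\|\sin(t|C_j|)v\|^2\ge\frac cq\sum_{j<q}\|(I-F_j)v\|^2\ge c\|v\|^2. \label{move}
\end{align}

Let $y$ be the error after the reset, so $\|y\|\le\|e\|$. On tails, $y=e$. On heads, the word is accurate to within $N^{-7}$, and so
\[
\|Pe^{t\J(C_j)}v\|^2\le3\big(\|Py\|^2+\|Pe\|^2+N^{-14}\|e\|^2\big).
\]
Averaging over the coin and using \eqref{move}, we get both $\E\|Py\|^2\ge\frac12\|Pe\|^2$ and $\E\|Py\|^2\ge c\|v\|^2-N^{-14}\|e\|^2$. Since $\|e\|^2=\|Pe\|^2+\|v\|^2$, it follows that $\E\|Py\|^2\ge c\|e\|^2$.

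Let $r\in\R^m$ list the residuals met during the final sweep. The sweep decreases the squared error by $\|r\|^2$, and $Ay=(I+(AA^T)_<)\,r$. By \eqref{tri}, $\|Ay\|=\Ot(\|r\|)$. Also, $(1-\eta)\|Py\|\le\|U^Ty\|=\Ot(\|Ay\|)$. Thus the sweep removes at least $\|Py\|^2/\Ot(1)$.

Removing the conditioning, each round multiplies the mean squared error by at most $1-1/\Ot(1)$. Hence $\Ot(1)$ rounds halve it, using $\Ot(N^{1+\varepsilon/2})\le CN^{1+\varepsilon}$ steps. Monotonicity gives the bound at all intermediate steps.
\end{proof}

\begin{remark}
The theorem also applies to Gauss--Seidel steps. Let $G$ be an $m\times m$ positive definite matrix with unit diagonal and spectrum in $[1/\kappa,\Lambda]$, where $m\ge m_0(\Lambda)$. To solve $Gy=b$, write $G=AA^T$ and $x=A^Ty$. A SAK step then reads $(Gy-b)_i$ and changes only $y_i$ and $z$, so the factor $A$ is never needed. Thus $O((m\sqrt\kappa)^{1+\varepsilon})$ coordinate updates, with one extra scalar, halve the mean squared error in the $G$-norm. Up to the exponent $\varepsilon$, this is Young's rate \cite{young} without the hypothesis of a consistent ordering.
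\end{remark}

\begin{remark}
No information is hidden in high-precision digits. Every step is a contraction, so an error of size $u$ in each of $k$ steps changes the final state by at most $ku$. Our memory count concerns the data-dependent state $(x,z)$. It does not include the schedule, which is read-only and can be reused for every system in the class. One round of the schedule is determined by $\Ot(m)$ sketch entries and a bounded number of other parameters.
\end{remark}

\section{Conclusion}

For large consistent systems of bounded norm, one shared multiplier separates the augmented Kaczmarz method from the penalty method. Among monotone schedules, and for $m\ge L^2$, it lowers the worst-case number of steps from order $mL^2$ to $(mL)^{1+\varepsilon}$. No number of multipliers can go below order $mL$.

The schedule establishes what is possible, and its constants are too large for practical use. It relies on over-relaxation and a designed row order, so it does not show that RAK with independently sampled rows is accelerated. It remains open whether the loss $\varepsilon$ and the bound on $\|A\|$ can be removed, and whether one multiplier can give a similar acceleration for linear inequalities.

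\end{document}
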